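# How Few Seekers Suffice? A Sharp Factorial Law for Equal-Weight Distributed Target Estimation over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how far the number of seekers can be reduced when $N$ agents locate a stationary target with a distributed observer that weights all neighbors equally. The network is a strongly connected digraph, and $m<N$ seekers are placed optimally with full knowledge of it. Write $N=n(m+1)+r$ with $0\le r\le m$. Let $\kappa=1$ if $r=0$ and $\kappa=1+1/\lfloor m/r\rfloor$ otherwise. We prove that, in the worst case over networks, the inverse of the smallest pinned Laplacian eigenvalue and the $\infty$-norm of the inverse pinned Laplacian both equal $(\kappa+O(1/n))\,n!$, uniformly in $m$ and $r$. The first quantity is three times the least gain that keeps the update rate of the predefined-time observer of Gopikannan, Kumar, and Sinha bounded. The second is the least possible amplification of innovation errors among all exact observers, linear or not, that use only the summed innovations. The lower bound is an explicit network that defeats every placement. The upper bound is a placement theorem for all strongly connected digraphs. Consequently, keeping either quantity below $N^\gamma$ on all such networks, for fixed $\gamma>0$, takes $(1+o(1))\,N\ln\ln N/(\gamma\ln N)$ seekers.

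***Keywords***— Distributed observer, predefined-time convergence, seeker placement, pinned Laplacian, directed graphs.

## 1 Introduction

Vehicles that must reach a target simultaneously first need to know where it is. Distributed observers [2] allow a few informed agents to supply this knowledge to the rest, and time-varying gains allow the convergence time to be assigned in advance [3]. Gopikannan, Kumar, and Sinha [1] built an estimation–guidance–control architecture on these ideas. Only some of their agents carry seekers, and estimates travel over a directed graph with unit weights. They proved convergence at any chosen time whenever the graph has a spanning tree rooted at the target, and proposed the design as a scalable way to save sensors. Their condition allows a single seeker to serve an arbitrarily large team. It does not say what this saving costs.

The cost is governed by the pinned Laplacian. For undirected networks, the works in [4, 5] bounded its smallest eigenvalue in terms of the graph and the pinned nodes. The authors of [6] studied its spectral properties for directed networks. Algorithms for choosing informed nodes in a given network were developed in [7, 8]. Limits of prescribed-time regulation under gain budgets were studied in [9].

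The closest results concern random walks. Aksoy, Chung, and Peng [10] showed that the largest ratio between two stationary probabilities of a strongly connected digraph on $N$ nodes is $(2/3+o(1))(N-1)!$. Their extremal graphs are essentially the staircases used below. Thus it is known that factorial behavior can occur, and that one badly chosen node can be very hard to reach. A designer, however, chooses where the seekers go, and one well-placed seeker removes the difficulty in a staircase. Avena and Gaudillière [11] used random spanning forests to obtain well-distributed target sets for a given, possibly nonreversible, chain. To our knowledge, no earlier work determines what the *best* $m$ nodes can guarantee on *every* strongly connected digraph.

We answer this question, including the leading constant. Our contributions are as follows.

We first identify the exact gain threshold of the observer in [1]. We also show that its sensitivity to innovation errors is optimal among all exact observers driven by the same summed innovations (Theorem 1). Under the spanning-tree assumption alone, the largest possible sensitivity is exactly $1!+2!+\dots+(N-m+1)!$ (Theorem 2).

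We then construct strongly connected networks on which every placement of $m$ seekers has sensitivity at least $\max\{1,\kappa-2/n\}\,n!$, where $n=\lfloor N/(m+1)\rfloor$ (Theorem 3).

The main step is the converse. Every strongly connected digraph has a placement with sensitivity at most $(\kappa+O(1/n))\,n!$ (Theorems 4 and 5). The error term does not depend on the size of the team, which may be arbitrarily large compared with $n!$. The leading constant lies in $[1,2]$ and depends on the remainder of $N$ modulo $m+1$.

Section 2 sets up the problem, and Section 3 proves the bounds. Section 4 evaluates their consequences and shows that the restriction to equal weights matters. Section 5 concludes.

## 2 Background and Problem Formulation

Let $V=\{1,\dots,N\}$ be the set of agents. The network $G$ is given by $a_{ij}\in\{0,1\}$, with $a_{ii}=0$. If $a_{ij}=1$, we say that $i$ *listens to* $j$. The Laplacian acts by
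$$(Lw)(i)=\sum_j a_{ij}\,\big(w(i)-w(j)\big).$$
For a set $S\subseteq V$ of seeker-equipped agents, or *seekers*, let $D_S$ be the diagonal indicator matrix of $S$. The pinned Laplacian is $L_S=L+D_S$, denoted by $\mathcal L_{II}$ in [1]. Vector inequalities are entrywise, and $w^{[j]}$ is the $j$th largest entry of $w$.

**Assumption 1.** From every agent, a chain of listening relations leads to $S$.

This is the spanning-tree assumption of [1]. It holds for every nonempty $S$ if $G$ is strongly connected, which is the case for the inter-agent networks simulated in [1].

Agent $i$ holds an estimate $\hat p_i$ of the constant target position $p\in\mathbb R^2$. It forms the innovation
$$\varepsilon_i=\mathbf 1_S(i)(\hat p_i-p)+\sum_j a_{ij}(\hat p_i-\hat p_j).$$
On $[0,t_p)$, the observer of [1] is
$$\dot{\hat p}_i=-g(t)\,\varepsilon_i,\qquad g=\alpha-\beta\frac{\dot f}{f},\qquad f(t)=\frac{t_p}{\pi}\sin\frac{\pi t}{t_p}+t-t_p, \tag{1}$$
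with $\alpha,\beta>0$. We use the following standard facts about M-matrices.

**Lemma 1** ([12]). *Under Assumption 1, $\det L_S>0$, $L_S^{-1}\ge0$, and $e^{-tL_S}\ge0$ for $t\ge0$. The eigenvalue $\lambda_S$ of smallest real part is real and positive, and $1/\lambda_S$ is the spectral radius of $L_S^{-1}$. If $0\ne\varphi\ge0$ and $L_S\varphi\le\mu\varphi$, then $\lambda_S\le\mu$. If $G$ is strongly connected, then $L_S^{-1}$ and an eigenvector for $\lambda_S$ are entrywise positive. The same holds with arbitrary positive pinning weights on $S$.*

Define
$$u_S=L_S^{-1}\mathbf 1,\qquad \tau_S=\max_i u_S(i)=\|L_S^{-1}\|_\infty\ \ge\ 1/\lambda_S.$$

**Definition 1.** Let the measured innovations be $y_i=\varepsilon_i+\xi_i$, where $\xi_i$ is an error such as bias or rounding. An observer is *innovation-driven* if $\hat p(t)-\hat p(0)$ is determined by the history of $y$ on $[0,t]$. The rule may be nonlinear, dynamic, time-varying, and dependent on $G$ and $S$. The observer is *exact* if, for $\xi\equiv0$, every solution satisfies $\hat p_i\to p$ for all $i$ at its terminal time, which may be finite or infinite.

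**Problem 1.** For $1\le m<N$, determine
$$A(N,m)=\max_G\min_{|S|=m}\tau_S,\qquad B(N,m)=\max_G\min_{|S|=m}\frac1{\lambda_S},$$
where $G$ ranges over the strongly connected digraphs on $N$ agents.

The answer is expressed through
$$N=n(m+1)+r,\quad 0\le r\le m,\qquad \kappa=\begin{cases}1,&r=0,\\ 1+1/\lfloor m/r\rfloor,&r\ge1.\end{cases} \tag{2}$$
We also write $T_j=1!+\dots+j!$, with $T_0=0$. Induction gives $1+T_j\le2\,j!$ for $j\ge1$, and hence $T_j=(1+O(1/j))\,j!$. All constants implied by $O(\cdot)$ are absolute.

## 3 Sharp Limits on Estimation with Few Seekers

We begin by showing what $\lambda_S$ and $\tau_S$ measure.

**Theorem 1** (Gain, Time, and Accuracy). *Let Assumption 1 hold. In (i) and (ii), let $G$ be strongly connected.*

*(i) The rate $\dot{\hat p}$ in (1) is bounded on $[0,t_p)$ for each initial estimate if and only if $\beta\ge1/(3\lambda_S)$.*

*(ii) Replace $g$ by arbitrary agent-dependent gains $0\le g_i(t)\le\bar g$. For some initial estimate, reducing the largest error by a factor $\rho>1$ takes time at least $\ln\rho/(\bar g\lambda_S)$.*

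*(iii) Under a common constant bias $\xi_i\equiv\bar\xi$, every exact innovation-driven observer satisfies $\hat p_i\to p-u_S(i)\bar\xi$ from every initial estimate. Its largest terminal error is therefore $\tau_S\|\bar\xi\|$. Conversely, if $\|\xi_i(t)\|\le\delta$, then (1), driven by $y$, satisfies $\limsup_{t\to t_p^-}\max_i\|\hat p_i-p\|\le\tau_S\delta$.*

*Proof.* Put $\tilde p_i=\hat p_i-p$, so that $\varepsilon=L_S\tilde p$ in each coordinate. In (i) and (ii), consider one coordinate and let $\varphi>0$ be an eigenvector for $\lambda_S$.

(i) Let $\Phi(t)=\int_0^tg=\alpha t+\beta\ln(t_p/|f(t)|)$ and $d=t_p-t$. As $d\to0$,
$$f\sim-\frac{\pi^2d^3}{6t_p^2},\qquad g\sim\frac{3\beta}{d},\qquad e^{-\Phi}\asymp d^{3\beta}.$$
We have $\dot{\tilde p}=-g\,e^{-\Phi L_S}L_S\tilde p(0)$. Every vector is bounded in absolute value by a multiple of $\varphi$, and $e^{-\Phi L_S}\ge0$. Thus $|\dot{\tilde p}|$ is at most a constant times $g\,e^{-\lambda_S\Phi}\asymp d^{3\beta\lambda_S-1}$. This order is attained when $\tilde p(0)=\varphi$.

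(ii) Take $\tilde p(0)=\varphi$, and set $\Gamma=\operatorname{diag}(g_i)$ and $z=\tilde p-e^{-\bar g\lambda_St}\varphi$. Then $z(0)=0$ and
$$\dot z=-\Gamma L_Sz+\lambda_Se^{-\bar g\lambda_St}(\bar gI-\Gamma)\varphi.$$
The off-diagonal entries of $-\Gamma L_S$ and the forcing term are nonnegative. Hence $z\ge0$, which proves the claim.

(iii) The shifted estimates $\hat p_i+u_S(i)\bar\xi$ have the same increments as $\hat p_i$. Their error-free innovations are $\varepsilon_i+\bar\xi=y_i$. They therefore form an error-free solution of the same observer and converge to $p$.

For the converse, use $\Phi$ as the time variable and apply variation of constants. The free response vanishes as $\Phi\to\infty$. Since $e^{-tL_S}\ge0$, the forced response at agent $i$ is at most $\delta\int_0^\infty(e^{-tL_S}\mathbf 1)(i)\,dt=\delta u_S(i)$. ∎

The next lemma is the source of the factorials in the upper bounds.

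**Lemma 2.** *Suppose $Lw\le\mathbf 1$. Order the agents as $x_1,\dots,x_N$ so that $w_j:=w(x_j)=w^{[j]}$. Let $0\le J<N$. Suppose that, for each $1\le j\le J$, some member of $\{x_1,\dots,x_j\}$ listens to an agent outside that set. Then*
$$b_j:=1+\sum_{i\le j}(w_i-w_j)\le j!\quad(1\le j\le J+1),\qquad w^{[1]}-w^{[J+1]}\le T_J.$$
*In particular, this holds for all $J<N$ when $G$ is strongly connected.*

*Proof.* Fix $j\le J$, and let $x_i$ listen to $x_l$, where $i\le j<l$. In $(Lw)(x_i)$, the terms from agents ranked after $x_i$ are nonnegative. One of them is $w_i-w_l\ge w_j-w_{j+1}$. The terms from agents ranked before $x_i$ sum to at least $-(b_j-1)$. Since $(Lw)(x_i)\le1$, we obtain $w_j-w_{j+1}\le b_j$. Consequently,
$$b_{j+1}=b_j+j(w_j-w_{j+1})\le(j+1)b_j.$$
As $b_1=1$, it follows that $b_j\le j!$ and $w_j-w_{j+1}\le j!$. Summing the latter inequalities completes the proof. ∎

Equality is attained on the following structure, adapted from [10].

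**Definition 2.** A *staircase* of size $n$ consists of agents $v_1,\dots,v_n$. Agent $v_j$ listens exactly to $v_1,\dots,v_{j-1}$ and $v_{j+1}$, where $v_{n+1}$ is an outside node called the *exit*.

For any constant $c$, the assignment
$$\varphi(v_j)=c+\sum_{i=j}^n i!\qquad(1\le j\le n+1) \tag{3}$$
satisfies
$$(L\varphi)(v_j)=j!-\sum_{i<j}i\cdot i!=1\qquad(1\le j\le n). \tag{4}$$

**Theorem 2** (Arbitrary Placement). *Let $1\le m\le N$. Over all pairs $(G,S)$ satisfying Assumption 1 with $|S|=m$, the maximum of $\tau_S$ is $T_{N-m+1}$.*

*Proof.* The vector $w=u_S\ge0$ satisfies $Lw=\mathbf 1-D_Sw\le\mathbf 1$. Let $x_j$ be the first seeker in the ordering of Lemma 2, so that $j\le N-m+1$. By Assumption 1, that lemma applies with $J=j-1$. Moreover, $w_j=1-(Lw)(x_j)\le b_j\le j!$. Thus $\tau_S\le T_{j-1}+j!\le T_{N-m+1}$.

For equality, take a staircase of size $N-m+1$ whose exit is the target itself, so that its last agent is a seeker. Add $m-1$ isolated seekers. By (4) with $c=0$, we have $u_S(v_1)=T_{N-m+1}$. ∎

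Placing the seekers well reduces this cost, but only to the following extent.

**Theorem 3** (A Network That Defeats Every Placement). *Let $1\le m<N$, and use the notation (2). There is a strongly connected digraph on $N$ agents containing $m+1$ disjoint staircases, such that every nonempty $S$ that misses one of them satisfies*
$$\tau_S\ge1/\lambda_S\ge\max\{1,\kappa-2/n\}\,n!.$$
*In particular, this holds for every placement of $m$ seekers.*

*Proof.* Take $m+1$ staircases of size $n$.

If $r=0$, arrange them cyclically and let the exit of each be the last agent of the next. Put $c=0$.

If $r\ge1$, put $k=\lfloor m/r\rfloor+1$. Since $r\le m$ and $rk\ge m+1$, the staircases can be divided into $r$ nonempty groups of at most $k$ each. Give each group one additional agent, its *hub*. The hub is the exit of every staircase in its group and listens to all agents of those staircases. If $r\ge2$, each hub also listens to the next hub in a cyclic order. Put
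$$c=\frac{n\cdot n!}{(k-1)n+2}.$$

In both cases the graph is strongly connected and has $N$ agents. Choose a staircase without a seeker. Define $\varphi$ by (3) on this staircase and its exit, and set $\varphi=0$ elsewhere.

On the staircase, (4) gives $L_S\varphi=\mathbf 1\le\varphi/(n!+c)$. Wherever $\varphi=0$, we have $L_S\varphi\le0$. If $r\ge1$, the diagonal entry of $L_S$ at the hub is at most $kn+2$, even if the hub is a seeker. Hence
$$(L_S\varphi)(\text{hub})\le(kn+2)c-n(c+n!)=0.$$
Thus $L_S\varphi\le\varphi/(n!+c)$ everywhere, and Lemma 1 gives $1/\lambda_S\ge n!+c$. Finally, for $r\ge1$,
$$\frac{c}{n!}=\frac1{k-1+2/n}\ge\frac1{k-1}-\frac2n=\kappa-1-\frac2n.\qquad∎$$

**Remark 1.** Larger pinning weights do not remove the factorial. With $c=0$, the same test vector gives $1/\lambda_S\ge n!$ for any weights on the seekers.

We now show that no network is substantially worse. The difficulty is that a general digraph need not split into staircases. Its slow regions may overlap or be spread over many agents, and the number of seekers must be controlled without losing even one.

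**Theorem 4** (A Matching Placement). *There is an absolute constant $C_0$ with the following property. Let $n\ge100$ and $2\le k\le n$ be integers, and put $\nu=n+1/(k-1)$. Every strongly connected digraph on $N\ge n+1$ agents has a nonempty set $S$ with*
$$|S|\le\frac N\nu,\qquad \tau_S\le\Big(\frac k{k-1}+\frac{C_0}n\Big)\,n!.$$

*Proof.* The matrix $P=(I+L)^{-1}$ is stochastic and, by Lemma 1, entrywise positive. Let $(Y_t)_{t\ge0}$ be the Markov chain with transition matrix $P$. For nonempty $S$, put
$$\zeta_S=\min\{t\ge1:Y_t\in S\},\qquad H_S(x,y)=\mathbb E_x\,\#\{1\le t\le\zeta_S:Y_t=y\}.$$
Conditioning on the first step gives $H_S=P+P(I-D_S)H_S$. Multiplication by $I+L$ then gives $H_S=L_S^{-1}$. Therefore
$$u_S(x)=\mathbb E_x\zeta_S,\qquad h^S_s(x):=L_S^{-1}(x,s)=\mathbb P_x(Y_{\zeta_S}=s)\quad(s\in S).$$
In particular, $\sum_{s\in S}h_s^S=\mathbf 1$. Neither $u_S$ nor $h_s^S$ increases when $S$ is enlarged.

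We choose an initial set by maximizing a determinant, add a sparse set, count the seekers, and remove the excess.

**Step 1: The initial set.** Put $\Theta=3n\,(n-10)!$. Choose a nonempty set $S_0$ that maximizes $\Theta^{-|S|}\det L_S$. This is the maximal-volume principle [13], with weights analogous to those of the forest roots in [11]. Abbreviate $H=H_{S_0}$ and $h_s=h_s^{S_0}$.

Adding $y\notin S_0$ multiplies the determinant by $1+H(y,y)$. Removing $s\in S_0$ multiplies it by $1-h_s(s)$. Maximality therefore gives
$$1+H(y,y)\le\Theta\quad(y\notin S_0),\qquad 1-h_s(s)\le1/\Theta\quad(s\in S_0). \tag{5}$$
The second inequality also holds if $|S_0|=1$, since then $h_s\equiv1$.

Now $Lh_s=\mathbf 1_{\{s\}}-D_{S_0}h_s\le\Theta^{-1}\mathbf 1$. Applying Lemma 2 to $\Theta h_s$ yields
$$h_s^{[n-9]}\ge1-\frac{1+T_{n-10}}\Theta\ge1-\frac2{3n}>1-\frac1k. \tag{6}$$

Call $s\in S_0$ *essential* if
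$$h_s^{[n]}>1-\frac1k\qquad\text{and}\qquad h_s^{[n+1]}\ge\frac1k+\frac1n. \tag{7}$$
Otherwise call it *spare*, and let $F$ be the set of spare seekers. For an essential $s$, the set $W_s=\{x:h_s(x)>1/k\}$ has at least $n+1$ elements. Call $s$ *tight* if it is essential and $|W_s|=n+1$. Let $W$ be the union of the sets $W_s$ over all tight $s$, and put $R=V\setminus W$.

**Step 2: Adding a sparse set.** Put $q=1/(8n^3)$ and $K=2/q^2=128n^6$. We construct $S_1\subseteq R$ such that
$$|S_1|\le2q|R|,\qquad \tau_{S_0\cup S_1}=O(n!/n^2). \tag{8}$$

Let $\sigma$ be the first time $t\ge1$ at which $Y_t\in S_0$ or $\{Y_1,\dots,Y_t\}$ has $K$ elements. Write $\Omega=\{Y_1,\dots,Y_\sigma\}$. At times $1,\dots,\sigma-1$, the chain visits at most $K-1$ distinct states, all outside $S_0$. Apply the strong Markov property when each such state is first visited. By (5), that state receives at most $\Theta$ visits in expectation before $\zeta_{S_0}$. Hence
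$$\mathbb E_x\sigma\le K\Theta\qquad(x\in V). \tag{9}$$

Suppose $x\in W_s$ with $s$ tight. Let $\sigma'$ be the first time $t\ge1$ at which the chain is in $S_0$ or outside $W_s$. Since $K>n+1$, we have $\sigma'\le\sigma$. Also $h_s\le1/k$ outside $W_s$, so
$$\frac1k+\frac1n\le h_s(x)\le\mathbb P_x(Y_{\sigma'}\in S_0)+\frac1k.$$
If $Y_{\sigma'}\in S_0$, then $\sigma=\sigma'$. It follows that
$$\mathbb P_x(Y_\sigma\in S_0)\ge1/n\qquad(x\in W). \tag{10}$$

For the agents in $R$, we use the alteration method [14]. Form $Z\subseteq R$ by including each agent independently with probability $q$, independently of the chain. Call $x\in R$ *exposed* if
$$\mathbb P_x\big(\Omega\cap(S_0\cup W\cup Z)=\emptyset\mid Z\big)>1/2.$$
If $\Omega$ misses $S_0\cup W$, it is a $K$-element subset of $R$. The set $Z$ then misses it with probability $(1-q)^K\le1/(qK)=q/2$. By Markov's inequality, each $x\in R$ is exposed with probability at most $q$.

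Let $S_1$ consist of $Z$ and all exposed agents. Since $\mathbb E|S_1|\le2q|R|$, we can fix $Z$ so that $|S_1|\le2q|R|$. Put $S'=S_0\cup S_1$.

Let $v(x)$ be the expected first time $t\ge0$ at which $Y_t\in S'$, starting from $x$. Put $M=\max_Vv$ and $M'=\max_{W\cup S'}v$. Since $v=0$ on $S'$, (9) and (10) give
$$M'\le K\Theta+(1-1/n)M.$$
An agent $x\in R\setminus S'$ is not exposed. Start the chain at $x$, and stop it at $\sigma$ or on entering $W\cup S'$, whichever comes first. It stops in $W\cup S'$ with probability at least $1/2$. Therefore
$$v(x)\le K\Theta+(M+M')/2.$$
Wherever the maximum $M$ is attained, we conclude that $M\le2K\Theta+M'$. Hence $M\le3nK\Theta$, and
$$\tau':=\tau_{S'}\le1+M\le1+1152\,n^8(n-10)!=O(n!/n^2).$$
This proves (8).

**Step 3: Counting the seekers.** For $z\in[0,1]$, define
$$\psi(z)=\frac{\#\{i\in\{1,\dots,k-1\}:z>i/k\}}{k-1}.$$
The integer $(k-1)\psi(z)$ is either zero or strictly less than $kz$. Since $\sum_sh_s(x)=1$, it follows that $\sum_{s\in S_0}\psi(h_s(x))\le1$ for every $x$.

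Put $\theta=1/(2n^2)$. Give agent $x$ the weight $\omega(x)=1$ if $x\in W$, and $\omega(x)=1-\theta$ if $x\in R$. The *shares* $I_s=\sum_x\omega(x)\psi(h_s(x))$ then satisfy
$$\sum_{s\in S_0}I_s+\theta|R|\le N. \tag{11}$$
We bound each term from below.

- If $s$ is tight, then $W_s\subseteq W$. By (7), $I_s\ge n+1/(k-1)=\nu$.
- If $s$ is essential but not tight, then $|W_s|\ge n+2$. Thus $I_s\ge(1-\theta)\big(n+2/(k-1)\big)\ge\nu$, because $\theta(n+2)\le1/(n-1)\le1/(k-1)$.
- If $s$ is spare, (6) gives $I_s\ge(1-\theta)(n-9)\ge n-10\ge(1-11/n)\nu$.
- By (8), $\nu|S_1|\le2q(n+1)|R|\le\theta|R|$.

Substitution into (11) yields
$$|S'|-\frac{11}n|F|\le\frac N\nu. \tag{12}$$

**Step 4: Removing the excess.** If $F=\emptyset$, take $S=S'$. Otherwise $|S_0|\ge2$, since a sole seeker has $h_s\equiv1$ and is essential. Write $h'_s=h_s^{S'}$. Positivity of $P$ gives $h'_s(s)<1$.

For $U\subsetneq S'$, we have $L_{S'}u_{S'\setminus U}=\mathbf 1+D_Uu_{S'\setminus U}$. Therefore
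$$u_{S'\setminus U}=u_{S'}+\sum_{s\in U}u_{S'\setminus U}(s)\,h'_s. \tag{13}$$

First take $U=\{s\}$ with $s\in F$, and put $w=u_{S'\setminus\{s\}}$. By (13),
$$c_s:=w(s)=\frac{u_{S'}(s)}{1-h'_s(s)},\qquad w\le\tau'\mathbf 1+c_sh_s,$$
where we used $h'_s\le h_s$. Since $Lw\le\mathbf 1$, Lemma 2 gives, for every $j<N$,
$$c_s\le w^{[1]}\le T_j+\tau'+c_s\,h_s^{[j+1]}.$$
One of the two conditions in (7) fails for $s$. Taking $j=n-1$ or $j=n$ accordingly, and using $2\le k\le n$ and (8), we obtain
$$c_s\le\max\Big\{n(T_{n-1}+\tau'),\ \frac{T_n+\tau'}{1-1/k-1/n}\Big\}\le\Big(\frac k{k-1}+O(1/n)\Big)n!. \tag{14}$$

To remove many seekers at once, we select a subset whose members interact weakly. A similar selection is used in directed Laplacian elimination [15]. For distinct $s,s'\in S'$, put
$$Q(s,s')=\frac{h'_{s'}(s)}{1-h'_s(s)},$$
and set $Q(s,s)=0$. Each row of $Q$ sums to one.

Mark each member of $F$ independently with probability $22/n$. Let $U$ consist of the marked $s$ for which the sum of $Q(s,s')$ over marked $s'$ is at most $44/n$. By Markov's inequality, a marked seeker belongs to $U$ with conditional probability at least $1/2$. Hence some outcome satisfies
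$$|U|\ge\frac{11}n|F|,\qquad \sum_{s'\in U}Q(s,s')\le\frac{44}n<1\quad(s\in U).$$
The second inequality shows that $U\ne S'$. Put $S=S'\setminus U$. By (12), $|S|\le N/\nu$.

Evaluating (13) at $s\in U$ gives
$$u_S(s)=c_s+\sum_{s'\in U}Q(s,s')\,u_S(s').$$
Thus $\max_Uu_S\le(1-44/n)^{-1}\max_Fc_s$. A final application of (13), together with (8) and (14), gives
$$\tau_S\le\tau'+\max_Uu_S\le\Big(\frac k{k-1}+O(1/n)\Big)n!.\qquad∎$$

Combining the two bounds solves Problem 1.

**Theorem 5** (The Factorial Law). *There is an absolute constant $C$ such that, for all $1\le m<N$, with $n$ and $\kappa$ as in (2),*
$$\max\{1,\kappa-2/n\}\,n!\ \le\ B(N,m)\ \le\ A(N,m)\ \le\ (\kappa+C/n)\,n!.$$

*Proof.* Theorem 3 gives the first inequality, and $1/\lambda_S\le\tau_S$ gives the second.

Suppose $n\ge100$. Take $k=n$ if $r=0$, and $k=\min\{n,\lfloor m/r\rfloor+1\}$ otherwise. Then $r(k-1)\le m$, so $N<\nu(m+1)$. Theorem 4 therefore provides a set of at most $m$ seekers, and enlarging it to size $m$ does not increase $\tau_S$. Since $k/(k-1)\le\kappa+1/(n-1)$, the last inequality follows.

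For $n<100$, it suffices to bound $A(N,m)$ by an absolute constant and enlarge $C$. If $N\le100$, Theorem 2 gives $A(N,m)\le T_{100}$. Otherwise apply Theorem 4 with the parameters $100$ and $2$. It uses at most $N/101<m+1$ seekers. ∎

**Remark 2.** With one seeker, the worst-case cost is asymptotic to $n!$ for $N=2n$ and to $2\,n!$ for $N=2n+1$. With two seekers, the constants for $N=3n$, $3n+1$, and $3n+2$ are $1$, $3/2$, and $2$. We have not optimized $C$, so the upper bound is informative only for large $n$. The lower bound is explicit for every $n$.

## 4 Performance Evaluations

### 4.1 Number of Seekers

The table evaluates Theorems 1 and 3, with entries rounded down. Each row holds for every placement on the network of Theorem 3.

| $N$ | $m$ | $n$ | Bias amplification is at least | A bounded rate in (1) needs $\beta$ at least |
|---|---|---|---|---|
| 4 | 1 | 2 | 2 | $2/3$ |
| 6 | 2 | 2 | 2 | $2/3$ |
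| 60 | 14 | 4 | 24 | 8 |
| 60 | 5 | 10 | $3.6\times10^6$ | $1.2\times10^6$ |
| 600 | 59 | 10 | $3.6\times10^6$ | $1.2\times10^6$ |
| 60 | 3 | 15 | $1.3\times10^{12}$ | $4.3\times10^{11}$ |

The first two rows are the team sizes simulated in [1], which are too small to show the effect. With sixty agents and five optimally placed seekers, a bias of one millimeter displaces some agent's final estimate by more than $3.6$ km. This happens for every exact innovation-driven observer, however long it runs.

**Corollary 1.** *Fix $\gamma>0$. As $N\to\infty$, the least $m$ for which $A(N,m)\le N^\gamma$ is*
$$(1+o(1))\,\frac{N\ln\ln N}{\gamma\ln N}.$$
*The same holds with $B$ in place of $A$.*

*Proof.* By Theorem 5, both quantities lie between $n!$ and $C'n!$, where $C'=C+2$. Let $n_1$ and $n_2$ be the largest integers with $C'n_1!\le N^\gamma$ and $n_2!\le N^\gamma$. By Stirling's formula, both are asymptotic to $\gamma\ln N/\ln\ln N$. The choice $m=\lceil N/n_1\rceil$ suffices. Any sufficient $m$ has $n\le n_2$, and hence $m+1>N/(n_2+1)$. ∎

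### 4.2 Seeker Failures

The work in [1] notes that estimation survives seeker failures as long as a spanning tree remains. The accuracy that survives can be much worse.

**Corollary 2.** *Let $0\le\ell<m<N$ and $m'=\lfloor m/(\ell+1)\rfloor$. There is a strongly connected digraph on $N$ agents such that, for every placement of $m$ seekers, the failure of some set of at most $\ell$ seekers leaves a nonempty set $S$ with*
$$\tau_S\ge1/\lambda_S\ge\lfloor N/(m'+1)\rfloor!.$$

*Proof.* Use the network of Theorem 3 with $m'$ in place of $m$. Since $(\ell+1)(m'+1)>m$, one of its staircases contains at most $\ell$ seekers. Let those seekers fail. ∎

For $N=60$ and $m=5$, allowing one failure raises the lower bound from $10!$ to $20!$.

### 4.3 Networks That Can Be Pruned

The lower bounds concern observers that sum all neighbors with equal weights, as in [1]. They do not apply to a designer who can discard selected links.

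To see this, let $G$ be strongly connected and put $d=\lceil N/m\rceil$. Choose a spanning tree in which each non-root agent listens to its parent. While the tree has depth at least $d$, take a deepest agent, place a seeker at its $(d-1)$th ancestor, and detach that ancestor's subtree. Each step removes at least $d$ non-root agents, so there are at most $m-1$ steps. Place a final seeker at the root.

On the resulting forest, $u_S(i)$ is one plus the depth of $i$ in its component. Hence $\tau_S\le\lceil N/m\rceil$. Control over the links thus reduces the worst-case cost from factorial to at most linear in $N/m$. By Theorems 1 and 5, the choice of placement and innovation-driven dynamics cannot achieve this reduction.

### 4.4 The Actuation Graph

The same construction limits the consensus layer of [1]. With exact target information, its time-to-go errors obey
$$\dot e=-\big(\zeta-\eta\dot f/f\big)Le,$$
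where $\zeta,\eta>0$, $L$ is the Laplacian of the actuation graph, and $f$ is built from the consensus deadline. The gain condition in [1] is $\eta\ge1/\lambda_2$, where $\lambda_2$ is the Fiedler value of the mirror graph. For a connected mirror graph, $1/\lambda_2=O(N^2)$ [16].

Take the network of Theorem 3 with $m=1$ and $N=2n$. Vectors that change sign when the two staircases are exchanged form an invariant subspace of $L$. On this subspace, $L$ acts as the Laplacian of one staircase with its exit link replaced by a pinning weight $2$ at $v_n$.

This matrix maps the vector $\varphi(v_j)=\sum_{i=j}^ni!-n!/2$ to $\mathbf 1$, and $\varphi\ge(n!/2)\mathbf 1$. By Lemma 1, $L$ has a real eigenvalue in $(0,2/n!]$. Along its eigenvector, the calculation in Theorem 1(i) shows that $\dot e$ is unbounded unless $\eta\ge n!/6$. The mirror-graph condition therefore does not ensure a bounded correction on general strongly connected digraphs. The quadratic-form estimate behind that condition is valid for balanced digraphs [17].

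## 5 Concluding Remarks

We determined the worst-case cost of using only $m$ seekers in an equal-weight observer over a strongly connected digraph. With optimal placement, the least amplification of innovation errors among exact innovation-driven observers is $(\kappa+O(1/n))\,n!$, where $n=\lfloor N/(m+1)\rfloor$. The least gain that keeps the update rate of the observer in [1] bounded is one third of this, to the same accuracy. Both statements rest on an explicit network and a matching placement theorem. Polynomial guarantees on all such networks require on the order of $N\ln\ln N/\ln N$ seekers, unless links can be selected or reweighted. Two questions remain open: the exact value of $A(N,m)$ for small $n$, and a matching upper bound for Corollary 2.

## References

[1] L. Gopikannan, S. R. Kumar, and A. Sinha, "Predefined-time one-shot cooperative estimation, guidance, and control for simultaneous target interception," arXiv:2601.07744, 2026.

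[2] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, no. 4, 2012.

[3] Y. Wang, Y. Song, D. J. Hill, and M. Krstic, "Prescribed-time consensus and containment control of networked multiagent systems," *IEEE Trans. Cybern.*, vol. 49, no. 4, 2019.

[4] M. Pirani and S. Sundaram, "On the smallest eigenvalue of grounded Laplacian matrices," *IEEE Trans. Autom. Control*, vol. 61, no. 2, 2016.

[5] S. Manaffam and A. Behal, "Bounds on the smallest eigenvalue of a pinned Laplacian matrix," *IEEE Trans. Autom. Control*, vol. 63, no. 8, 2018.

[6] W. Xia and M. Cao, "Analysis and applications of spectral properties of grounded Laplacian matrices for directed networks," *Automatica*, vol. 80, 2017.

[7] F. Lin, M. Fardad, and M. R. Jovanović, "Algorithms for leader selection in stochastically forced consensus networks," *IEEE Trans. Autom. Control*, vol. 59, no. 7, 2014.

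[8] F. Y. Hunt, "Using first hitting times to find sets that maximize the convergence rate to consensus," arXiv:1812.08881, 2018.

[9] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[10] S. Aksoy, F. Chung, and X. Peng, "Extreme values of the stationary distribution of random walks on directed graphs," arXiv:1602.01162, 2016.

[11] L. Avena and A. Gaudillière, "Random spanning forests, Markov matrix spectra and well distributed points," arXiv:1310.1723, 2013.

[12] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[13] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, 2001.

[14] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

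[15] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford, "Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations," in *Proc. IEEE FOCS*, 2018.

[16] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Math. J.*, vol. 23, 1973.

[17] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.
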